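# CAN A USEFUL REPAIR HIDE FROM EVERY SINGLE CROSS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What has been ruled out when an audit of individual feature crosses finds nothing? A useful correction to a trained predictor might be spread so thinly that no single cross is worth adding. We determine how far this can go. Suppose a bounded sum of $k$-way crosses, over $F$ fields with $q$ levels each, reduces log-loss by $\Delta$. Up to factors depending only on $k$, the worst-case gain of the best single cross is $\Delta^2/F^{k-1}$ for dependent fields and $\Delta^2/(q+\Delta^{-2})^{k-1}$ for independent fields. In the independent case, the dependence on cardinality disappears if each cell may choose the field that refines it. One such *tree cross*, with no more cells than an ordinary $k$-way cross, always has gain at least of order $\Delta^{2k}$, and this is also sharp. The proof gives an inequality of Bohnenblust–Hille type whose constant is free of the number of fields, their cardinalities, and their marginals. Consequently, auditing one fitted tree cross tests all bounded sums at once, with a validation size independent of $F$ and $q$.

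## 1 INTRODUCTION

*When Are Feature Crosses Discoverable?* (Anonymous, n.d.) treats a cross as a repair to a fixed checkpoint. Its procedure, CrossAudit, fits bounded updates on candidate crosses and returns either one certified update or a null. The paper proves that certificates are sound. We study what a null rules out.

Even with exhaustive search and unlimited fitting data, an audit of individual crosses never evaluates a sum of many of them. There are about $F^k$ crosses of order $k$, so each might carry a vanishing share of the gain of the sum. We show that boundedness, which the audit imposes for the sake of concentration, also limits this dilution.

The limit depends on how cells are refined. An atomic cross splits every cell by the same field. A tree cross may split mobile traffic by application and desktop traffic by browser. For independent fields, this freedom removes a worst-case factor of $q^{k-1}$ at constant $\Delta$.

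We first give three matching upper and lower bounds on the gain retained by one cross. We then explain the structural result behind them: the energy of a bounded low-order function lies on cells that one random depth-$k$ tree is likely to visit. Finally, we derive a finite-sample guarantee for null audits.

**Related work.** The closest results are the inequality of Bohnenblust & Hille (1931), its Boolean form (Defant et al., 2019), and its use in learning (Eskenazis & Ivanisvili, 2022). Klein et al. (2024) treat larger alphabets. Defant et al. (2026), Pellegrino & Raposo (2026), and Slote & Volberg (2026) treat interaction order, the notion used here. For uniform fields, these inequalities and Hölder's inequality give a cross with gain $c_{k,q}\Delta^{2k}$. The exponent $2k$ at fixed $q$ therefore follows from known results, as does the factor $F^{k-1}$ for binary fields. Our additions are the sharp joint dependence on $q$ and $\Delta$ for arbitrary marginals, and the removal of $q$ from the other two bounds. The known inequalities have better dependence on $k$.

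Dinur et al. (2007) approximate bounded low-degree functions on the cube by juntas, and Aaronson & Ambainis (2014) approximate them by deep trees that query influential variables. Our trees also split by influence, but have depth $k$ on any alphabet. Lemma 4.1 applies an argument of O'Donnell & Zhao (2016, eq. (1)) to Bourgain's randomization of the ANOVA expansion (see O'Donnell, 2014, §10.4). Lemma 4.2 uses correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002). Our examples adapt the standard address function and the Hadamard form known as Forrelation (Aaronson & Ambainis, 2015).

## 2 SUMS, ATOMIC CROSSES, AND TREE CROSSES

Fix $2\le k\le F$ and $q\ge2$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $k$. Let $X\in[q]^F$ and $Y\in\{0,1\}$. Levels may have probability zero, so fields with fewer levels are included. Let $f$ be any checkpoint logit, let $R$ be logistic risk, and put

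$$p=\mathrm{sigmoid}(f),\qquad g(X)=\mathbb E[Y\mid X]-p(X),\qquad \mathrm{Gain}(z)=R(f)-R(f+z).$$

The loss is convex with curvature at most $1/4$, so

$$\mathbb E[gz]-\tfrac18\mathbb E[z^2]\le \mathrm{Gain}(z)\le\mathbb E[gz].\tag{1}$$

An *atomic cross* is the partition by $X_T$ for a set $T$ of at most $k$ fields. A *tree cross* is the leaf partition of a tree of depth at most $k$, in which each internal node splits on all levels of one field not yet used on its path. Both have at most $q^k$ cells. A *table* assigns a number to each cell. A function has *order $k$* if it is a sum of any number of atomic tables. It is *bounded* if its absolute value is at most $1$ on all of $[q]^F$.

Let

$$\Delta_{\rm atom}\le\Delta_{\rm tree}\le\Delta_{\rm sum}$$

be the largest gains of a bounded atomic table, a bounded tree table, and a bounded order-$k$ function, respectively.

The *exposure* of a function $r$ to a partition $\tau$ is $\|\mathbb E[r\mid\tau]\|_2^2$. Write $\mathcal E_{\rm atom}(r)$ and $\mathcal E_{\rm tree}(r)$ for its maxima over the two kinds of cross. For either kind,

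$$\Delta_\bullet\ge\tfrac78\,\mathcal E_\bullet(g),\qquad\text{and}\qquad \Delta_\bullet\le4\,\mathcal E_\bullet(g)\ \text{ when } f=0.\tag{2}$$

The first bound is (1) with $z=\mathbb E[g\mid\tau]$. The second follows from the Bernoulli divergence bound $\mathrm{kl}(\frac12+t\,\|\,\frac12)\le4t^2$.

## 3 HOW MUCH GAIN SURVIVES IN ONE CROSS?

**Theorem 3.1 (Gain retained by one cross).** *Suppose $\Delta_{\rm sum}\ge\Delta>0$. At every checkpoint:*

*(a) For any law of $X$,* $\ \Delta_{\rm atom}\gtrsim \Delta^2/F^{k-1}$.

*(b) For independent fields,* $\ \Delta_{\rm atom}\gtrsim \Delta^2/(q+\Delta^{-2})^{k-1}$.

*(c) For independent fields,* $\ \Delta_{\rm tree}\gtrsim\Delta^{2k}$.

The residual $g$ need not have low order. Nothing is assumed about the checkpoint's curvature or the smallest level probability.

**Theorem 3.2 (Sharpness).** *Let $q\ge2$ and $0<\Delta\le\Delta_0(k)$, where $\Delta_0(k)>0$ is small enough. Each of the following occurs for some law with $f=0$ and $\Delta_{\rm sum}\ge\Delta$:*

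*(a)* $\Delta_{\rm tree}\lesssim\Delta^2/F^{k-1}$*, with any prescribed number $F\ge k/\Delta$ of binary fields.*

*(b)* $\Delta_{\rm atom}\lesssim\Delta^2/(q+\Delta^{-2})^{k-1}$*, with sufficiently many independent fields.*

*(c)* $\Delta_{\rm tree}\lesssim\Delta^{2k}$*, with sufficiently many independent binary fields.*

For independent fields, the two representations thus have the same worst case up to $q\asymp\Delta^{-2}$. Beyond that point, tree crosses are better by a factor of order $(q\Delta^2)^{k-1}$. Under arbitrary dependence, a repair with constant gain can hide from both.

## 4 WHY A BOUNDED SUM CANNOT SPREAD OUT

Fix a product measure $\nu$ on $[q]^F$. Let $\mathbb E_\nu[h\mid x_T]$ denote integration over the coordinates outside $T$, which is defined for every $x_T$. The ANOVA components of $h$ are

$$h_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E_\nu[h\mid x_T].\tag{3}$$

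They are orthogonal in $L^2(\nu)$ and satisfy $\mathbb E_\nu[h\mid x_T]=\sum_{S\subseteq T}h_S(x_S)$. If $h$ has order $k$, they vanish for $|S|>k$. Unless stated otherwise, sums over $S$ run over $1\le|S|\le k$. We set $0/0=0$, and $a/0=\infty$ for $a>0$.

Given functions $w_S(x_S)\ge0$, define

$$u_j(x)=\Big(\sum_{S\ni j}w_S(x_S)\Big)^{1/2}.$$

Call the family *normalized* if $\sum_ju_j(x)\le1$ for every $x\in[q]^F$.

**Lemma 4.1 (Pointwise budget).** *Let $K=k^2(6e)^k$. If $z$ is bounded and has order $k$, then $w_S=z_S^2/K^2$ is normalized.*

This budget holds even at points that are never sampled. We exploit that fact by splicing the high-energy parts of many samples into one point.

**Lemma 4.2 (Splicing).** *For a normalized family and any law of $X$,*

$$\sum_S\frac{\mathbb E\,w_S(X_S)}{\max_{j\in S}\mathbb E\,u_j(X)}\le k.$$

For the rest of this section, the fields are independent with law $\nu$, and $(w_S)$ is normalized. Put $\beta_j(x_T)=\mathbb E_\nu[u_j\mid x_T]$. These numbers sum over $j$ to at most one, so they can serve as splitting probabilities at the cell $x_T$. Define the *reach* of a cell by

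$$s_S(x_S)=\max_{(j_1,\dots,j_\ell)}\ \min_{1\le t\le\ell}\ \beta_{j_t}(x_{\{j_1,\dots,j_{t-1}\}}),$$

where the maximum is over orderings of $S$.

**Lemma 4.3 (Energy lies on cells of large reach).** $\displaystyle\sum_S\mathbb E[w_S/s_S]\le k^22^k.$

**Lemma 4.4 (Trees expose those cells).** *For every $r$,* $\displaystyle\sum_S\mathbb E[s_S^k\,r_S^2]\le2\cdot4^k\,\mathcal E_{\rm tree}(r).$

**Lemma 4.5 (Few atomic crosses contain them).** *Let $\bar s_S=\max_{x_S}s_S(x_S)$. For every $m>0$,*

$$\sum_S(\bar s_S-1/m)_+\le k8^k(q+8^km)^{k-1}.$$

Together, these lemmas give our main analytic result.

**Theorem 4.6 (Exposure inequalities).** *For independent fields, every bounded order-$k$ function $z$, every $r$, and every $m>0$,*

$$(\mathbb E[rz])^2\lesssim\mathcal E_{\rm tree}(r)^{1/k}\,\|r\|_2^{2-2/k},\tag{4}$$

$$(\mathbb E[rz])^2\lesssim\|r\|_2^2/m+(q+m)^{k-1}\mathcal E_{\rm atom}(r).\tag{5}$$

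On the Boolean cube, the Bohnenblust–Hille inequality gives (4) with the largest squared Fourier coefficient of degree at most $k$ in place of $\mathcal E_{\rm tree}$. Theorem 3.2 shows that on large alphabets even a whole atomic cross cannot play that role with a constant free of $q$.

**Corollary 4.7 (Approximation by few trees).** *For independent fields and $0<\epsilon\le1$, every bounded order-$k$ function is within $\epsilon$ in $L^2$ of a sum of $O_k(\epsilon^{-2k})$ tree tables, regardless of $F$, $q$, and the marginals.*

## 5 WHAT DOES A NULL AUDIT PROVE?

CrossAudit fixes updates $z_j$, bounds $B_j\ge\|z_j\|_\infty$, and weights $\pi_j>0$ with $\sum_j\pi_j\le1$. On $n_{\rm val}\ge2$ fresh i.i.d. observations, it computes the mean $\widehat\Delta_j$ and unbiased variance $\widehat V_j$ of the loss reduction, and then

$$\mathrm{LCB}_j=\widehat\Delta_j-\sqrt{\frac{2\widehat V_jL_j}{n_{\rm val}}}-\frac{14B_jL_j}{3(n_{\rm val}-1)},\qquad L_j=\log\frac2{\pi_j\delta}.$$

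It returns null if no bound is positive. With probability at least $1-\delta$, $\mathrm{LCB}_j\le\mathrm{Gain}(z_j)$ for all $j$ (Maurer & Pontil, 2009; Anonymous, n.d., Theorem 5.1).

**Theorem 5.1 (Completeness of a tree audit).** *Let $0<\delta\le1/4$ and $0<\Delta\le1$.*

*(a) There is a rule that fits one bounded tree table from $n_{\rm fit}$ i.i.d. observations and has the following property. If the fields are independent, $\Delta_{\rm sum}\ge\Delta$, and*

$$n_{\rm fit}\ge C_k\,\frac{q^k\log(2/\Delta)+q^{k-1}\log F+\log(1/\delta)}{\Delta^{2k}},\qquad n_{\rm val}\ge C_k\,\frac{\log(1/\delta)}{\Delta^{2k}},$$

*then an audit of this table alone certifies it with probability at least $1-2\delta$.*

*(b) For $\Delta\le\Delta_0(k)$, there is a law with independent fields, $f=0$, and $\Delta_{\rm sum}\ge\Delta$ with the following property. Whenever $n_{\rm val}\le c_kq^{k-1}/\Delta$, an audit of any family of atomic tables, however fitted, returns null with probability at least $1-e\delta$.*

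For independent fields, a null in part (a) therefore rejects the hypothesis $\Delta_{\rm sum}\ge\Delta$ at level $2\delta$. The fit takes $O_k(n_{\rm fit}F^k)$ arithmetic and lookup operations, the same order as fitting every atomic cross.

## 6 CONCLUSION

A bounded repair can hide from individual crosses in two ways. Dependence lets it spread over a number of crosses that grows with $F$. High cardinality lets it use different fields in different cells. Tree crosses eliminate the second mechanism without adding cells, and for independent fields they make a null audit informative about every bounded repair of the same order.

## REFERENCES

S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 2014.

S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

Anonymous. When are feature crosses discoverable? Manuscript under review, n.d.

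H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 1931.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

A. Defant, M. Mastyło, and A. Pérez. On the Fourier spectrum of functions on Boolean cubes. *Mathematische Annalen*, 2019.

A. Defant, D. Galicer, M. Mansilla, M. Mastyło, and S. Muro. Support-sensitive Bohnenblust–Hille inequalities and local invariants on Hamming schemes. arXiv:2607.05594, 2026.

I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 2007.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

O. Klein, J. Slote, A. Volberg, and H. Zhang. Quantum and classical low-degree learning via a dimension-free Remez inequality. *ITCS*, 2024.

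J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. *CCC*, 2016.

D. Pellegrino and A. Raposo Jr. Subexponential Bohnenblust–Hille inequalities on finite cyclic groups. arXiv:2608.05366, 2026.

J. Slote and A. Volberg. Polynomial Bohnenblust–Hille bounds for product of cyclic groups. arXiv:2609.07758, 2026.

## A APPENDIX OVERVIEW

Appendix B proves the results of Section 4, then those of Sections 3 and 5. Appendix C states limitations. We use two classical facts.

**(F1)** A real polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[-1,1]$ satisfies $|P(3)|\le6^k$ (Chebyshev) and $|P'(0)|\le k$ (Bernstein).

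**(F2)** A polynomial $\phi$ of degree at most $d$ in independent uniform signs satisfies $\|\phi\|_2\le e^d\|\phi\|_1$ (O'Donnell, 2014, Theorem 9.22).

## B PROOFS

### B.1 Proof of Lemma 4.1

Fix $x$. Put $U_j=(\sum_{S\ni j}z_S(x_S)^2)^{1/2}$ and

$$\phi(\theta)=z_\emptyset+\sum_Sz_S(x_S)\prod_{i\in S}\theta_i.$$

At the indicator vector of $T$, $\phi$ equals $\mathbb E_\nu[z\mid x_T]$. By multilinearity, $|\phi|\le1$ on $[0,1]^F$. For $\theta\in[-1,1]^F$, apply (F1) to $t\mapsto\phi(\frac12\mathbf 1+\frac t3(\theta-\frac12\mathbf 1))$. This gives $|\phi(\theta)|\le6^k$.

For $A\subseteq[F]$, define

$$\phi_j(\theta)=\sum_{S:\,S\cap A=\{j\}}z_S(x_S)\prod_{i\in S\setminus\{j\}}\theta_i,$$

which does not depend on $\theta_A$. Multiply $\theta_A$ by $t$ and differentiate $\phi$ at $t=0$. By (F1), $|\sum_{j\in A}\theta_j\phi_j(\theta)|\le k6^k$. Choosing the signs $\theta_A$ gives $\sum_j|\phi_j(\theta)|\le k6^k$. By (F2),

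$$\sum_j\|\phi_j\|_2\le e^{k-1}k6^k.$$

Now put each field in $A$ independently with probability $1/k$. For $S\ni j$, the event $S\cap A=\{j\}$ has probability at least $1/(ek)$. Thus $\mathbb E_A\|\phi_j\|_2^2\ge U_j^2/(ek)$. Since $\|\phi_j\|_2\le U_j$, it follows that $\mathbb E_A\|\phi_j\|_2\ge U_j/(ek)$. Summing gives $\sum_jU_j\le K$. □

### B.2 Proof of Lemma 4.2

For any two points $x,x'$,

$$\sum_{S\ni j}w_S(x_S)\,\mathbf 1\{x_S=x'_S\}\le u_j(x)\,u_j(x'),\tag{6}$$

because the left side is at most both $u_j(x)^2$ and $u_j(x')^2$.

Write $\beta_j=\mathbb Eu_j(X)$. Sets containing a field with $\beta_j=0$ contribute zero to the claimed sum. We omit those sets, and give those fields arbitrary values in the point $X^*$ below.

For the other fields, put $h_j=u_j/\beta_j$, and let $M$ bound all $h_j$. Draw i.i.d. pairs $(X^n,t^n)$, with $X^n$ distributed as $X$ and $t^n$ independently uniform on $[0,M]$. Define

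$$N_j=\min\{n:t^n<h_j(X^n)\},\qquad X^*_j=X_j^{N_j}.$$

Each $N_j$ is almost surely finite, and $u_j(X^{N_j})>0$.

Let $\mathcal A_S$ be the event that all $N_j$ with $j\in S$ have a common value $N_S$. It occurs exactly when the first draw accepted by some field of $S$ is accepted by all of them. Since $\mathbb Eh_i(X)=1$,

$$\Pr(\mathcal A_S,\ X^{N_S}=x)=\frac{\Pr(X=x)\min_{i\in S}h_i(x)}{\mathbb E\max_{i\in S}h_i(X)}\ge\frac1k\Pr(X=x)\min_{i\in S}h_i(x).$$

On $\mathcal A_S$, the points $X^*$ and $X^{N_S}$ agree on $S$. Hence (6) gives

$$u_j(X^*)\ge\sum_{S\ni j}\mathbf 1_{\mathcal A_S}\frac{w_S(X_S^{N_j})}{u_j(X^{N_j})}.$$

Sum over $j$, use normalization at $X^*$, and take expectations:

$$1\ge\frac1k\sum_S\mathbb E\Big[\min_{i\in S}h_i(X)\sum_{j\in S}\frac{w_S(X_S)}{u_j(X)}\Big].$$

Where $w_S>0$, keep only the term $j$ that minimizes $h_j(X)$ over $S$. That term equals $w_S/\beta_j\ge w_S/\max_{i\in S}\beta_i$. □

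### B.3 Proof of Lemma 4.3

For $T\subsetneq S$, including $T=\emptyset$, put $b_{S,T}=\sum_{j\in S\setminus T}\beta_j(X_T)$. Order $S$ greedily, always choosing the remaining field with the largest conditional $\beta_j$. This shows $s_S\ge\min_Tb_{S,T}/k$, so

$$\frac1{s_S}\le k\sum_{T\subsetneq S}\frac1{b_{S,T}}.\tag{7}$$

Fix $A\subseteq[F]$ and $x_A$. On the remaining fields, consider the family $w'_U=\sum_{S:\,S\setminus A=U}w_S$ for $U\ne\emptyset$, with $x_A$ substituted. It has the same $u_j$ for $j\notin A$, so it is normalized. Apply Lemma 4.2, enlarge each maximum to a sum, and average over $X_A$:

$$\sum_{S\not\subseteq A}\mathbb E\,\frac{w_S(X_S)}{\sum_{j\in S\setminus A}\beta_j(X_A)}\le k.$$

By independence, the conditional mean of the denominator given $X_S$ is $b_{S,S\cap A}$. Jensen's inequality gives

$$\sum_{S\not\subseteq A}\mathbb E[w_S/b_{S,S\cap A}]\le k.$$

Average over a uniformly random $A$. Each event $S\cap A=T$ has probability at least $2^{-k}$, so $\sum_S\sum_{T\subsetneq S}\mathbb E[w_S/b_{S,T}]\le k2^k$. Combine this with (7). □

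### B.4 Proof of Lemma 4.4

Grow a random complete tree of depth $k$, independently of $X$. At a node with assignment $x_T$, split on $j\notin T$ with probability $\beta_j(x_T)$, and give the leftover probability to any unused field. Use fresh randomness at each node.

Let $J_1,\dots,J_k$ be the fields on the path of $X$. For $|S|=\ell$, the ordering that attains the reach shows

$$\Pr(\{J_1,\dots,J_\ell\}=S\mid X)\ge s_S^\ell\ge s_S^k.$$

Therefore

$$\sum_{|S|=\ell}\mathbb E[s_S^kr_S^2]\le\mathbb E\big[r_{\{J_1,\dots,J_\ell\}}(X)^2\big].\tag{8}$$

Write $\bar r_T(x)=\mathbb E_\nu[r\mid x_T]$. By (3), the variable being squared on the right is a signed sum of the $2^\ell$ variables $Z_I=\bar r_{\{J_t:\,t\in I\}}(X)$, where $I\subseteq[\ell]$. We claim that $\mathbb EZ_I^2\le\mathcal E_{\rm tree}(r)$.

Condition on the tree. For every $t\notin I$ and every node making the $t$-th split, draw a level in advance from the marginal of that node's field. Follow this level instead of reading $X$. No field repeats on a path and the fields are independent, so the law of the path is unchanged. As $Z_I$ is a function of the path, its law is unchanged too.

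Given the advance draws, the remaining splits form a tree cross $\tau'$, and $Z_I$ becomes $\mathbb E[r\mid\tau']$. This proves the claim. The right side of (8) is thus at most $4^\ell\mathcal E_{\rm tree}(r)$. Sum over $\ell\le k$. □

### B.5 Proof of Lemma 4.5

**A maximal inequality.** Put $v_j(x)=\max_{T\subseteq[F]}\beta_j(x_T)$. We first show that

$$\sum_jv_j(x)\le2^k\quad\text{for every }x.\tag{9}$$

Draw $X\sim\nu$, and form $X'$ by taking each coordinate from $x$ or $X$ according to an independent fair coin. Fix $T$ and let $\widetilde X=(x_T,X_{T^c})$. Given $X$, each event $X'_S=\widetilde X_S$ has probability at least $2^{-k}$. By (6), $\mathbb E[u_j(X')\mid X]\ge2^{-k}u_j(\widetilde X)$. Thus $\beta_j(x_T)\le2^k\mathbb Eu_j(X')$. The right side does not depend on $T$, and summing it over $j$ proves (9).

**Moves.** Fix $s>0$. Let $\psi_j=\mathbf 1\{v_j\ge s\}$ and $n(s)=\sum_j\mathbb E_{\rm unif}\psi_j$. By (9), $\sum_j\psi_j\le2^k/s$ everywhere, and $\int_0^\infty n(s)\,ds\le2^k$.

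For an assignment $\rho$ to a set $U$ of fields, let $\psi_j^\rho$ be $\psi_j$ with $\rho$ substituted. A *move from $\rho$* is a triple $(j,T,y_T)$ such that $T\cap U=\emptyset$ and

$$|(\psi_j^\rho)_T(y_T)|\ge2^{-k}.$$

Here $T$ may be empty, and the ANOVA component is taken under the *uniform* measure. A move with $|T|=a$ contributes at least $4^{-k}q^{-a}$ to Parseval's identity for $\psi_j^\rho$. So the number of such moves is at most $4^kq^a\sum_j\mathbb E_{\rm unif}\psi_j^\rho$. This equals $4^kq^an(s)$ for empty $\rho$, and is at most $q^a8^k/s$ for every $\rho$.

**Encoding a cross by moves.** Suppose $\bar s_S\ge s$, and fix a cell $x_S$ and an ordering that witness this. Start with $\rho$ empty and all fields of $S$ unmarked. Throughout, $\rho$ will be a restriction of $x_S$.

Let $j$ be the last unmarked field in the ordering, and let $B$ be the set of all its predecessors. Since $\beta_j(x_B)\ge s$, we have $\psi_j=1$ at every point that agrees with $x_B$. Therefore

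$$1=\mathbb E_{\rm unif}[\psi_j^\rho\mid x_{B\setminus U}]=\sum_{T\subseteq B\setminus U}(\psi_j^\rho)_T(x_T),$$

and some $T\subseteq B\setminus U$ gives a move $(j,T,x_T)$. Record this move, mark $\{j\}\cup T$, append $x_T$ to $\rho$, and repeat until all fields of $S$ are marked.

At each step, every previously marked field either lies in $U$ or comes after $j$. The blocks $\{j\}\cup T$ are therefore disjoint, and they partition $S$. In particular, the recorded moves determine $S$.

If $|S|=\ell$ and there are $b$ moves, the sizes $|T|$ sum to $\ell-b$ and can be chosen in $\binom{\ell-1}{b-1}$ ways. The number of such sets $S$ is at most

$$\sum_{b=1}^\ell\binom{\ell-1}{b-1}4^kn(s)\,(8^k/s)^{b-1}q^{\ell-b}=4^kn(s)\,(q+8^k/s)^{\ell-1}.$$

Finally,

$$\sum_S(\bar s_S-1/m)_+=\int_{1/m}^\infty\#\{S:\bar s_S\ge s\}\,ds\le k4^k(q+8^km)^{k-1}\int_0^\infty n(s)\,ds,$$

and the last integral is at most $2^k$. □

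### B.6 Proofs of Theorem 4.6 and Corollary 4.7

Take $w_S=z_S^2/K^2$. Orthogonality, Cauchy–Schwarz, and Lemmas 4.1 and 4.3 give

$$\big(\mathbb E[rz]-\mathbb Er\,\mathbb Ez\big)^2=\Big(\sum_S\mathbb E[r_Sz_S]\Big)^2\le K^2k^22^k\sum_S\mathbb E[s_Sr_S^2].$$

By Hölder's inequality,

$$\sum_S\mathbb E[s_Sr_S^2]\le\Big(\sum_S\mathbb E[s_S^kr_S^2]\Big)^{1/k}\|r\|_2^{2-2/k},$$

and Lemma 4.4 applies. Alternatively, since $\|r_S\|_2^2\le\mathcal E_{\rm atom}(r)$,

$$\sum_S\mathbb E[s_Sr_S^2]\le\frac{\|r\|_2^2}m+\mathcal E_{\rm atom}(r)\sum_S(\bar s_S-1/m)_+,$$

and Lemma 4.5 applies. The constant term is absorbed in both cases, because

$$(\mathbb Er\,\mathbb Ez)^2\le\mathcal E_{\rm atom}(r)\le\mathcal E_{\rm tree}(r)\le\|r\|_2^2.$$

This proves (4) and (5).

For the corollary, choose trees one at a time. Let $r_N$ be the residual of $z$ after orthogonal projection onto the span of all tables on the first $N$ trees. Choose the next tree to maximize the exposure of $r_N$. Put $a_N=\|r_N\|_2^2=\mathbb E[r_Nz]$. By (4), $\mathcal E_{\rm tree}(r_N)\ge ca_N^{k+1}$ for some $c=c(k)>0$. Hence $a_{N+1}\le a_N-ca_N^{k+1}$. As long as the residual is nonzero, this gives $a_{N+1}^{-k}\ge a_N^{-k}+c$. Therefore $a_N\le(cN)^{-1/k}$. □

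### B.7 Proof of Theorem 3.1

By (1), some bounded order-$k$ function $z$ has $\mathbb E[gz]\ge\Delta$. Also $\|g\|_2\le1$. Part (c) follows from (4) and (2). Part (b) follows from (5) and (2), with $m$ a sufficiently large multiple of $\Delta^{-2}$.

For part (a), take the ANOVA components of $z$ under the uniform measure, but take all expectations and norms under the actual law of $X$. Put $w_S=z_S^2/K^2$ and $\beta_j=\mathbb Eu_j(X)$. Assign each $S$ to a field $j\in S$ that maximizes $\beta_j$. Each field receives at most $F^{k-1}$ sets. Let $V_j$ be the sum of $\mathbb Ew_S$ over the sets it receives. By Cauchy–Schwarz and Lemma 4.2,

$$\sum_S\|z_S\|_2\le KF^{\frac{k-1}2}\sum_j\sqrt{V_j}\le KF^{\frac{k-1}2}\Big(\sum_j\beta_j\Big)^{1/2}\Big(\sum_j\frac{V_j}{\beta_j}\Big)^{1/2}\le K\sqrt k\,F^{\frac{k-1}2}.$$

For every $S$, including the empty set, $\mathbb E[gz_S]\le\mathcal E_{\rm atom}(g)^{1/2}\|z_S\|_2$. Since $|z_\emptyset|\le1$, we obtain $\Delta^2\lesssim F^{k-1}\mathcal E_{\rm atom}(g)$. Apply (2). □

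### B.8 Proof of Theorem 3.2

Take $f=0$ and write $\sigma=2Y-1$, so that $g=\frac12\mathbb E[\sigma\mid X]$. If $z$ is bounded and $\sigma=\mathrm{sign}(z)$, with ties broken by a fair coin, then (1) gives

$$\mathrm{Gain}(z)\ge\tfrac38\mathbb E|z|.\tag{10}$$

For binary fields, a tree cross has at most $2^k$ leaves of positive probability, and each is a cell of an atomic cross. Hence $\mathcal E_{\rm tree}\le2^k\mathcal E_{\rm atom}$. By (2), it suffices in all three parts to bound $\mathcal E_{\rm atom}(g)$.

**Address example.** Let $k-1$ independent uniform fields form an address $A\in[q]^{k-1}$. Give each address $a$ its own independent uniform signs $\xi_{a,1},\dots,\xi_{a,m}$, with $m$ odd. Put

$$z=\frac1m\sum_a\sum_{i=1}^m\mathbf 1\{A=a\}\,\xi_{a,i},\qquad\sigma=\mathrm{sign}(z).$$

This $z$ is bounded and has order $k$. By (F2) and (10), $\mathrm{Gain}(z)\gtrsim m^{-1/2}$. So some $m\asymp\Delta^{-2}$ gives $\Delta_{\rm sum}\ge\Delta$.

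Majority is symmetric and has mean zero. Conditioning it on $t$ of its $m$ inputs retains a fraction $\binom t\ell/\binom m\ell\le t/m$ of its squared norm at each Fourier level $\ell\ge1$. If $|T|\le k$, then $\mathbb E[g\mid X_T,A]$ vanishes outside the at most $k$ addresses that own a sign in $T$. By Jensen's inequality,

$$\|\mathbb E[g\mid X_T]\|_2^2\le\frac{k^2}{mq^{k-1}}\lesssim\frac{\Delta^2}{q^{k-1}},\qquad\|\mathbb E[g\mid X_T]\|_1\le\frac{k\sqrt{k/m}}{q^{k-1}}\lesssim\frac\Delta{q^{k-1}}.\tag{11}$$

This proves (b) when $q\ge\Delta^{-2}$.

**Hadamard form.** Let $m=2^b$ with $b$ even. Take $k$ blocks $x^1,\dots,x^k$ of $m$ signs, each indexed by $\mathbb F_2^b$. With the orthogonal matrix $H_{ii'}=m^{-1/2}(-1)^{i\cdot i'}$, define

$$z(x)=\frac1m(x^1)^\top H\,\mathrm{diag}(x^2)H\cdots\mathrm{diag}(x^{k-1})Hx^k.$$

For $k=2$, this means $(x^1)^\top Hx^2/m$. Orthogonality gives $|z|\le1$. The expansion of $z$ has $m^k$ monomials, one for each choice of a field from every block, with coefficients $\pm m^{-(k+1)/2}$. Under uniform signs, $\mathbb Ez^2=1/m$.

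Let $\Gamma$ be the group of signed coordinate permutations $\gamma$ that preserve each block and satisfy $z\circ\gamma=\chi(\gamma)z$ for a sign $\chi(\gamma)$. It contains the negation of any one block. It also contains the map that shifts the indices of block $t$ by $a$ and multiplies coordinate $i$ of each adjacent block by $(-1)^{a\cdot i}$. So $\Gamma$ acts transitively, up to sign, on the monomials of $z$.

Suppose the law of $(X,\sigma)$ is invariant under $(x,\sigma)\mapsto(\gamma x,\chi(\gamma)\sigma)$. Block negations show that, for $|S|\le k$, $\mathbb E[\sigma\prod_{j\in S}X_j]$ vanishes unless $S$ meets every block. Transitivity shows that the $m^k$ terms of $\mathbb E[\sigma z]$ are equal. Each remaining correlation therefore has absolute value $|\mathbb E[\sigma z]|\,m^{-(k-1)/2}$.

Suppose also that the law of $X$ dominates half the uniform measure. For $|T|\le k$, Parseval's identity gives

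$$\|\mathbb E[g\mid X_T]\|_2^2\le2^{|T|+1}\sum_{x_T}\big(\mathbb E[g\mathbf 1\{X_T=x_T\}]\big)^2=2\sum_{S\subseteq T}\Big(\mathbb E\Big[g\prod_{j\in S}X_j\Big]\Big)^2\le\frac{(\mathbb E[\sigma z])^2}{m^{k-1}}.\tag{12}$$

The last sum includes $S=\emptyset$ and has at most one nonzero term.

**Independent fields.** Let $X$ be uniform and $\sigma=\mathrm{sign}(z)$. This law is invariant, and (F2) gives $e^{-k}m^{-1/2}\le\mathbb E|z|\le m^{-1/2}$. By (10), some $m\asymp\Delta^{-2}$ gives $\Delta_{\rm sum}\ge\Delta$. By (12), $\mathcal E_{\rm atom}(g)\le m^{-k}\lesssim\Delta^{2k}$. This proves (c), and also (b) when $q<\Delta^{-2}$.

**Dependent fields.** Let $m$ be the largest power of four with $km\le F$, and make the unused fields constant. Set $\alpha=4\Delta\le1/2$. Then $m>F/(4k)\ge1/\alpha$.

The vector $v=(1,1,1,-1)^{\otimes b/2}$ satisfies $Hv=v$. Let $x^*$ have first and last blocks equal to $v$, and all other entries equal to one. Then $z(x^*)=1$.

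With probability $\alpha$, let $(X,\sigma)=(\gamma x^*,\chi(\gamma))$ for a uniform $\gamma\in\Gamma$. Otherwise draw $(X,\sigma)$ uniformly. This law is invariant, with $\mathbb E[\sigma z]=\alpha$ and $\mathbb Ez^2\le\alpha+1/m\le2\alpha$. By (1), $\mathrm{Gain}(z)\ge\alpha/4=\Delta$. By (12), $\mathcal E_{\rm atom}(g)\lesssim\Delta^2/F^{k-1}$. This proves (a). □

### B.9 Proof of Theorem 5.1

**Fitting.** By (1) and (4), $\mathcal E:=\mathcal E_{\rm tree}(g)\ge\varepsilon:=c\Delta^{2k}$ for some $c=c(k)\in(0,1]$. Let $\mathcal H$ consist of the tables on complete depth-$k$ trees with values in $[-1,1]\cap\frac{\sqrt\varepsilon}2\mathbb Z$. Then

$$\log|\mathcal H|\le2q^{k-1}\log F+q^k\log(5/\sqrt\varepsilon).$$

Let $\hat h\in\mathcal H$ maximize the sample mean of $Q_h=2(Y-p(X))h(X)-h(X)^2$. The objective is additive over leaves, so dynamic programming over the $O_k(n_{\rm fit}F^k)$ occupied cells computes $\hat h$.

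Take a complete tree of maximal exposure and round $\mathbb E[g\mid\tau]$ toward zero. The result $h^*\in\mathcal H$ satisfies $\mathbb EQ_{h^*}\ge\mathcal E-\varepsilon/4$ and $\|h^*\|_2^2\le\mathcal E$.

We have $|Q_h|\le3|h|\le3$. For $C_k$ large enough, Bernstein's concentration inequality and a union bound show that, with probability at least $1-\delta$, every sample mean is within $(\|h\|_2^2+\varepsilon)/100$ of $\mathbb EQ_h$. Comparing $\hat h$ with $h^*$ gives

$$2\mathbb E[g\hat h]-\|\hat h\|_2^2\ge0.72\,\varepsilon-0.01\|\hat h\|_2^2.$$

By (1), $\mathrm{Gain}(\hat h)\ge V/3$, where $V=\varepsilon+\|\hat h\|_2^2$.

**Validation.** Audit $\hat h$ with $B=\pi=1$. Its loss reduction is bounded in absolute value by $|\hat h(X)|\le1$, so it has second moment at most $V$. Suppose $n_{\rm val}\ge C\varepsilon^{-1}\log(2/\delta)$ for a large absolute constant $C$. Bernstein's inequality, applied to the loss reduction and to its square, gives $\widehat\Delta\ge V/4$ and $\widehat V\le4V$ with probability at least $1-\delta$. The penalty is then at most $\sqrt{8V\varepsilon/C}+10\varepsilon/C<V/4$, so the lower confidence bound is positive. This proves (a).

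**Atomic audits.** Use the address example and condition on the fitted family. By (1) and (11), each atomic table has $\mathrm{Gain}(z_j)\lesssim B_j\Delta/q^{k-1}$. Apply the simultaneous guarantee at level $e\delta$, which replaces $L_j$ by $L_j-1$. With probability at least $1-e\delta$, the original bounds then satisfy

$$\mathrm{LCB}_j\le\mathrm{Gain}(z_j)-\frac{14B_j}{3(n_{\rm val}-1)}\quad\text{for all }j.$$

The right side is nonpositive when $n_{\rm val}\le c_kq^{k-1}/\Delta$ and $c_k$ is small enough. This proves (b). □

## C SCOPE AND LIMITATIONS

**Boundedness.** The competing repair must have order $k$ and be bounded on the whole product domain. Global shrinkage preserves order, but pointwise clipping of a sum generally does not. Some such restriction is necessary. For majority labels on $F$ signs, an unbounded additive repair has constant gain, while every cross has gain $O_k(1/F)$.

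**Independence.** Real click-through fields are dependent. For them, only Theorem 3.1(a) applies without further assumptions. Intermediate forms of dependence are not treated.

**Constants.** Theorems 3.1 and 3.2 match for each fixed $k$, but the constants deteriorate rapidly with $k$. We do not claim that the sample sizes in Theorem 5.1 are optimal, and we report no experiments.
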